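# A Head Start: Short Proofs of the Basic Properties of Diffusion State Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion state distance (DSD) compares two proteins in an interaction network through the expected visit counts of $k$-step random walks started at each. Its justification, due to Cao et al., is a theorem in three parts: DSD is a metric for each $k$, it converges as $k$ grows if the walk is ergodic, and the limit is then given by one matrix inverse. Earlier proofs of the metric property reduce it algebraically to a question about return probabilities. We show that no reduction is needed: a walk that starts at a node visits it more often, on average, than a walk that might miss it. This proves the metric property on every finite connected simple graph with at least three nodes. On a single edge, the property holds exactly when $k$ is even. For ergodic walks we also give a short, self-contained proof of convergence and of the formula, using neither eigenvalues nor the stationary distribution.

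## Introduction

Many methods for predicting protein function copy annotations between proteins that lie close together in an interaction network. Cao et al. [1] proposed DSD as a measure of closeness for this purpose. The mathematical content of their paper consists of the metric property, convergence, and a formula for the limit (their Lemmas 1, 2 and 3).

The hard part of the metric property is that distinct nodes have positive distance. In [1], the authors suppose that two nodes have equal visit counts and combine the resulting $n$ equations to show that a certain return probability equals 1. They then rule this out by studying the degrees of neighboring nodes. The simplest earlier proof we know is that of Madras [2, Proposition 5], who streamlines the same reduction with a matrix identity and extends it to countable Markov chains. His criterion settles aperiodic walks immediately. For a bipartite graph and odd $k$, its condition on return probabilities must still be checked.

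Convergence is proved by diagonalization in [1], and again by Boehnlein et al. [3] for lazy walks. Madras [2] removes the diagonalizability hypothesis by quoting the potential theory of Kemeny and Snell [4], which contains the required limit. The formula is derived in [1], and more briefly by Cowen et al. [5], from a Neumann series.

We give a more direct route to all three statements. For the metric property, we point to one coordinate in which the two vectors of visit counts differ. For the limit, one identity supplies the convergence, the value, and the existence of the inverse.

### Motivation for the Proofs

Consider only the visits to a node $u$. A walk from $u$ has a head start, since a walk from any other node must first get to $u$ and then has fewer steps left. The resulting weak inequality is classical (see, for example, [6, Section 1]). Our observation is that it becomes strict as soon as the other walk can spend its time going back and forth along an edge that avoids $u$, and that this alone separates the nodes.

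For the limit we use the standard device of solving Poisson's equation and telescoping. The only estimate needed is Doeblin's contraction argument (see [7, Theorem 4.9]), which we prove in full.

### Definition of the Distance

Let $G=(V,E)$ be a finite connected simple graph with $n\ge2$ nodes. Let $P$ be the transition matrix of the walk that moves at each step to a uniformly chosen neighbor. All vectors are row vectors, and $b_u$ is the basis vector of node $u$.

For an integer $k\ge0$, write $He^{\{k\}}(u,w)$ for the expected number of visits to $w$ at times $0,1,\dots,k$ by a walk started at $u$. These numbers form the vector

$$He^{\{k\}}(u)=b_u(I+P+\dots+P^k),$$

and the distance of [1] is

$$DSD^{\{k\}}(u,v)=\big\|He^{\{k\}}(u)-He^{\{k\}}(v)\big\|_1 .$$

As in [1], *ergodic* means irreducible and aperiodic, or equivalently that some power of $P$ has only positive entries. For the walk on $G$, both conditions say that $G$ is not bipartite. Indeed, both fail on a bipartite graph. On any other connected graph, every two nodes are joined by walks of both parities, and hence, by retracing an edge, by walks of every sufficiently large length.

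### Characteristics of DSD on Small Graphs

Suppose that $G$ is a single edge $uv$. The walk alternates between the endpoints, so

$$He^{\{k\}}(u)-He^{\{k\}}(v)=\big(1-1+\dots+(-1)^k\big)(b_u-b_v).$$

The distance is therefore 2 for even $k$ and 0 for odd $k$. Lemma 1 of [1] is stated without this exception, which must be added. (Madras [2] gives a directed four-state example of the same kind.) We show below that there is no other exception.

Next take the path $u,v,w$ with $k=1$. Here $He^{\{1\}}(u)=(1,1,0)$ and $He^{\{1\}}(v)=(\tfrac12,1,\tfrac12)$. The walk from $u$ cannot miss $v$, and the vectors agree at $v$. The walk from $v$ can miss $u$, and they differ at $u$. This example shows which coordinate to choose.

## Methods

### Formal Properties of DSD

We treat fixed $k$ first and then pass to the limit.

**Lemma 1.** *If $G$ is a finite connected simple graph with at least three nodes, then $DSD^{\{k\}}$ is a metric on $V$ for every $k\ge0$.*

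**Proof.** Every axiom is inherited from the $L_1$ norm except positivity for distinct nodes $u$ and $v$. As $G$ is connected and has a third node, one of the two, say $v$, has a neighbor $w\notin\{u,v\}$.

Let $f_t$ be the probability that a walk from $v$ first visits $u$ at time $t$. With positive probability its first $k$ steps follow $v,w,v,w,\dots$, so $f_0+\dots+f_k<1$. From its first visit to $u$ onward, it is a walk started at $u$. Hence

$$He^{\{k\}}(v,u)=\sum_{t=0}^{k}f_t\,He^{\{k-t\}}(u,u)\le\Big(\sum_{t=0}^{k}f_t\Big)He^{\{k\}}(u,u)<He^{\{k\}}(u,u),\tag{1}$$

where the last step uses $He^{\{k\}}(u,u)\ge1$. Thus $DSD^{\{k\}}(u,v)>0$. ∎

The next lemma contains both Lemma 2 and Lemma 3 of [1].

**Lemma 2.** *Suppose that $P$ is ergodic. Let $W$ be an $n\times n$ matrix whose rows all equal the same probability vector. Then $I-P+W$ is invertible, and for all $u,v\in V$,*

$$\lim_{k\to\infty}DSD^{\{k\}}(u,v)=\big\|(b_u-b_v)(I-P+W)^{-1}\big\|_1 .\tag{2}$$

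**Proof.** Call a vector *balanced* if its entries sum to zero. We use the following claim, proved below.

**Claim 1.** *If $y$ is balanced, then $yP^k\to0$.*

Suppose that $x$ is balanced and $x=y(I-P+W)$. Each row of $I-P+W$ sums to 1, so $y$ is balanced too. Hence $yW=0$ and $x=y-yP$, which gives

$$x(I+P+\dots+P^k)=y-yP^{k+1}\longrightarrow y.\tag{3}$$

For $x=0$, (3) forces $y=0$, so $I-P+W$ is invertible. We may therefore apply (3) with $x=b_u-b_v$ and $y=x(I-P+W)^{-1}$. Taking norms gives (2).

**Proof of Claim 1.** Choose $m\ge1$ and $\varepsilon>0$ so that every entry of $P^m$ exceeds $\varepsilon$. Subtract $\varepsilon$ from each entry to obtain a nonnegative matrix $Q$ with row sums $1-n\varepsilon\in(0,1)$. For balanced $y$, the triangle inequality gives

$$\|yP^m\|_1=\|yQ\|_1\le(1-n\varepsilon)\|y\|_1 .$$

Multiplication by $P$ keeps a vector balanced and does not increase its $L_1$ norm. Therefore $\|yP^k\|_1\le(1-n\varepsilon)^{\lfloor k/m\rfloor}\|y\|_1\to0$. This proves the claim and the lemma. ∎

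## Results

### The Theorem of Cao et al.

Lemma 1 and the single-edge calculation decide the metric property for every finite connected simple graph and every $k$, the one-node case being trivial. DSD fails to be a metric exactly when the graph is a single edge and $k$ is odd.

Taking each row of $W$ to be the stationary distribution in Lemma 2 gives the convergence and the formula of [1] for every ergodic walk. (The norm in (2) is missing from the statement of their Lemma 3 but appears in its proof.) As Madras notes [2], the limit is again a metric, because an invertible matrix has distinct rows.

### Comparison with Earlier Proofs

Table 1 lists the steps that each proof needs to reach the full statement for graphs, including steps supplied by citation.

**Table 1.** Steps in the proofs. In the earlier proofs, $W$ is built from the stationary distribution.

| Statement | Proof | Steps |
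|---|---|---|
| Metric | Cao et al. [1] | Combine $n$ equations; deduce that return at time $k+1$ is certain; show that all neighbors are leaves; contradict connectivity |
| Metric | Madras [2] | Use a matrix identity to show that $P^{k+1}$ fixes $b_u-b_v$; deduce two certain returns; exclude these on the given graph |
| Metric | Lemma 1 | Choose an edge at one node that avoids the other; apply (1) |
| Limit | Cao et al. [1] | Diagonalize and apply the root test; use $P^k\to W$; prove $(P-W)^t=P^t-W$; prove invertibility; sum the series |
| Limit | Boehnlein et al. [3] | Apply the spectral theorem; locate the eigenvalues; sum geometric series; identify Green's function |
| Limit | Madras [2] | Quote the invertibility and the limit from [4] |
| Limit | Cowen et al. [5] | Use $P^k\to W$, the identity $(P-W)^t=P^t-W$, and the Neumann series theorem |
| Limit | Lemma 2 | Prove Claim 1; apply (3) twice |

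The main saving is in the metric property, where the reduction shared by both earlier proofs disappears. Lemma 1 uses no matrix algebra and no argument by contradiction, and it does not distinguish bipartite graphs from others.

The saving for the limit is smaller and comes from rearranging classical ingredients. Claim 1 is the contraction step in the usual proof that $P^k$ converges. Identity (3) lets us stop at that step, without identifying the limit of $P^k$, computing powers of $P-W$, or arguing separately for invertibility.

## Discussion

The proof of Lemma 1 says where two nodes differ as well as that they differ. By (1), the difference $He^{\{k\}}(u,u)-He^{\{k\}}(v,u)$ is at least the probability that a $k$-step walk from $v$ misses $u$. The proof applies unchanged to connected undirected graphs with at least three nodes and positive edge weights, such as confidence scores for interactions. It does need an edge that can be crossed in both directions, so it does not replace the criterion of Madras [2] for directed chains.

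The proof of Lemma 2 does not use the graph, and so it holds for every finite ergodic Markov chain, which is the generality of [2, Corollary 3]. It also allows $W$ to have all entries equal to $1/n$, so the stationary distribution need not be computed. This freedom in the choice of $W$ is known from Kemeny's generalization of the fundamental matrix [8].
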